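# How Far from Optimal Is Alternating Optimization for Multi-Source Peak Age of Information?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Gong minimize the weighted peak age of information of a multi-source edge computing system by alternately optimizing scheduling frequencies and samplers. Their parametric problem is non-convex, and the quality of the output has been assessed only numerically. We determine its worst case against the global optimum of the same problem, assuming that subproblems are solved exactly. Without preemption, the limiting value is at most $84/83$ times the optimum. This holds for any number of sources, weights, initial point, and common transmission and computation time distributions with finite means. The constant is sharp already for two sources. Computing the exact optimum is NP-hard for constant transmission times and finitely supported computation times. With preemption, their algorithm has no constant guarantee. For two sources with exponential transmission times and Gamma computation times of shape $9/10$, its loss from every initial point diverges as the mean transmission time tends to zero. Alternating over delivery frequencies instead decouples the sources and guarantees a factor $9/8$.

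**Index Terms.** Age of information, multi-source, mobile edge computing, alternating optimization, approximation ratio, service preemption

## I. Introduction

In status monitoring with mobile edge computing (MEC), an update must be transmitted and then processed before it is useful. Sending the next update early overlaps the two stages. It may also cause queueing or, at a preemptive server, destroy the update in service. With several sources, the controller must also decide how often to serve each one.

Zhu and Gong [1] studied this problem for the weighted average peak age of information (PAoI). They combine a random scheduler with source-dependent samplers and compute the parameters by alternating optimization. They note that this need not reach the global optimum, yet it nearly matches exhaustive search in their experiments. This leaves open how much a better algorithm could gain. We show that the answer depends sharply on whether the server is preemptive.

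### A. Main Results

Throughout, the benchmark is the global optimum of the parametric problems (17) and (24) of [1], and all subproblems are solved exactly. We neither use nor assert the optimality of these policy classes among all causal policies.

- In the non-preemptive system, the worst-case ratio of the limit of alternating optimization to the optimum is exactly $84/83$ (Theorem 1). Thus no other choice of frequencies and thresholds lowers the PAoI by more than a fraction $1/84$, about $1.19\%$.
- Removing this gap entirely is NP-hard, for constant transmission times and finitely supported computation times (Theorem 2).
- In the preemptive system, the algorithm of [1] can lose an unbounded factor from every initial point (Theorem 3). Optimizing the full objective one sampler at a time does not give a constant guarantee either (Proposition 1).
- The preemptive sampler problem separates across sources when delivery frequencies are held fixed. The resulting algorithm has ratio at most $9/8$ (Theorem 4). We do not claim that this constant is sharp.

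### B. Related Work

**Peak Age of Information:** The closest work is [1], from which we take the model, the PAoI formulas and the frequency update. Its samplers extend the single-source results of [2]. Multi-source peak age without a computation stage was optimized in [3], [4]. We know of no earlier approximation guarantee or hardness result for the parametric problems of [1].

**Preemption:** Recent work treats age-optimal preemption for one source [5] and per-source preemption thresholds at a shared server [6]. These models differ from the transmit-then-compute system considered here.

**Optimization Tools:** Partial optima and their relation to alternating methods are classical [8]. That theory does not bound their distance from the global optimum. Our $9/8$ bound uses the Kantorovich inequality, while the sharp constant requires a finer argument. Encoding PARTITION in a squared linear form is a known device [10], and our task is to realize such a form with a single computation time distribution. A change of variables in scheduling probabilities is also used, in a different age problem, in [7].

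## II. System Model and Problem Formulation

### A. System Model

There are $M$ generate-at-will sources with weights $w_m>0$ that sum to one. They share one channel and one server. An update may be generated when the channel is idle and the server queue is empty. Its source is $m$ with probability $f_m>0$.

Transmission and computation times are independent copies of positive random variables $T$ and $C$, with $S=\mathbb E[T]+\mathbb E[C]<\infty$. We allow distributions with atoms, and sampler values in $[0,\infty]$.

*1) System without preemption.* An update of source $m$ is generated $\theta^m$ time units after the previous update enters service, or when that service ends if this is earlier. Let

$$W(\theta)=\mathbb E[(C-\theta-T)^+],\qquad Z(\theta)=\mathbb E[T]+\mathbb E[\min\{C,\theta\}]+W(\theta).$$

By [1, Corollary 2], the weighted average PAoI is

$$\Big(\sum_m\frac{w_m}{f_m}\Big)\sum_n f_nZ(\theta^n)+\sum_m w_m\big(S+W(\theta^m)\big).\tag{1}$$

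*2) System with preemption.* After an update of source $m$ with transmission time $T$ enters service, the next update is generated $\min\{C,g^m(T)\}$ time units later. Let $\widehat T$ be an independent copy of $T$, and let $\Omega=\{C\le g(T)+\widehat T\}$ be the delivery event. Put

$$p(g)=\Pr(\Omega),\qquad Z(g)=\mathbb E[T+\min\{C,g(T)\}],\qquad A(g)=\mathbb E[(T+C)\mathbf 1_\Omega].$$

We consider samplers with $p(g)>0$ and write $p_m=p(g^m)$, and likewise $Z_m$ and $A_m$. By [1, Corollary 3], the weighted average PAoI is

$$\sum_m\frac{w_m}{p_m}\Big(\frac{\sum_nf_nZ_n}{f_m}+A_m\Big).\tag{2}$$

We denote the infima of (1) and (2) by $P^{*,\rm wop}$ and $P^{*,\rm wp}$.

### B. Problem Formulation

Both objectives have the form

$$P(q,x)=\Big(\sum_m\frac{w_m}{q_m}\Big)\sum_nq_nY_n+\sum_mw_mD_m,\qquad x_m=(Y_m,D_m).\tag{3}$$

For (1), take $q=f$, $Y=Z$ and $D=S+W$. For (2), take $q_m\propto f_mp_m$, $Y=Z/p$ and $D=A/p$. In both systems, $q$ is the vector of delivery frequencies, $Y$ is the time consumed per delivery, and $D$ is the mean system time of a delivered update.

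Let $\mathcal K$ be the closure of the set of achievable pairs $(Y,D)$. It is the same for all sources.

**Lemma 1.** *In both systems, $Y\ge\mathbb E[T]$ and $0\le D\le2Y$ on $\mathcal K$. In the non-preemptive system, also $Y\le S\le D$ and $(S,S)\in\mathcal K$.*

*Proof.* See Appendix A. ∎

By the Cauchy–Schwarz inequality, the best frequencies for $x$ are $q_m(x)\propto\sqrt{w_m/Y_m}$. This is the rule of [1, Lemmas 2 and 3]. The resulting PAoI is

$$V(x)=\sigma^2+\sum_mw_mD_m,\qquad \sigma=\sum_m\sqrt{w_mY_m}.$$

Define the *share* of source $m$ as $\rho_m=\sqrt{w_mY_m}/\sigma$. The shares sum to one, and $w_m=\sigma^2\rho_m^2/Y_m$. Substituting into (3) gives, for every $x'$,

$$P(q(x),x')=\sigma^2\sum_m\frac{\rho_m}{Y_m}\,(Y_m'+\rho_mD_m').\tag{4}$$

**Definition 1.** *Alternating optimization* repeatedly replaces $x$ by a minimizer of $P(q(x),\cdot)$. A point $x\in\mathcal K^M$ is a *partial optimum* if

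$$Y_m+\rho_mD_m\le Y+\rho_mD\qquad\text{for all }m\text{ and all }(Y,D)\in\mathcal K.\tag{5}$$

In the non-preemptive system, this iteration is Algorithm 1 of [1]. In the preemptive system it differs from the algorithm of [1], as Section IV explains.

**Lemma 2.** *Along any run of alternating optimization, the PAoI converges to $V(x)$ for some partial optimum $x$.*

*Proof.* See Appendix A. ∎

## III. The Non-Preemptive System

### A. The Sharp Ratio

**Theorem 1.** *In the non-preemptive system, every partial optimum satisfies*

$$V(x)\le\frac{84}{83}\,P^{*,\rm wop}.$$

*The limiting value of Algorithm 1 of [1] therefore obeys this bound from every initial point. Neither statement holds with a smaller constant, even for $M=2$ and distributions with densities.*

*Proof.* The upper bound is proved in Appendix B. Here we prove sharpness.

Let $T\equiv1$ and $\Pr(C=k)=\frac13(\frac23)^{k-1}$ for integers $k\ge1$, so that $S=4$. The function $G(\theta)=\int_\theta^{\theta+1}\Pr(C>s)\,ds$ decreases strictly from $1$ to $0$ and satisfies $G(\theta+1)=\frac23G(\theta)$. Hence $W(\theta)=\sum_{k\ge1}G(\theta+k)=2G(\theta)$, and

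$$(Y,D)=(4-G,\;4+2G),\qquad Y+\rho D=4+4\rho+(2\rho-1)G.$$

The unique best threshold is therefore $0$ when $\rho<1/2$, and $\infty$ when $\rho>1/2$.

Take $w=(\frac47-\eta,\frac37+\eta)$ with small $\eta>0$, and thresholds $(0,\infty)$. Since $3w_1<4w_2$, we have $\rho_1<\frac12<\rho_2$, so the algorithm stays at this point. As $\eta\to0$, its value tends to

$$\Big(\sqrt{\tfrac{12}7}+\sqrt{\tfrac{12}7}\Big)^2+\tfrac47\cdot6+\tfrac37\cdot4=\tfrac{84}7.$$

The value of the exchanged thresholds $(\infty,0)$ tends to

$$\Big(\sqrt{\tfrac{16}7}+\sqrt{\tfrac97}\Big)^2+\tfrac47\cdot4+\tfrac37\cdot6=\tfrac{83}7.$$

To obtain densities, fix $\eta$ and add independent noise, uniform on $[0,\epsilon]$, to $T$ and $C$. This changes $(Y,D)$ by $O(\epsilon)$, uniformly in $\theta$. Keep the original $G$, and consider the set of thresholds with $G(\theta^1)\ge1-\kappa$ and $G(\theta^2)\le\kappa$. For small $\kappa$ and $\epsilon$, the quantity $\frac12-\rho_1$ is bounded below on this set by a positive constant depending only on $\eta$. The updated thresholds then have $G$-values within $O(\epsilon)$ of $1$ and $0$. So the set is invariant once $\epsilon$ is small relative to $\kappa$. Letting $\epsilon$, $\kappa$ and $\eta$ tend to zero in that order recovers $84/83$. ∎

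In this example the algorithm finds the right two thresholds but assigns them to the wrong sources. The frequency update then makes the wrong assignment stable.

### B. Complexity of Exact Optimization

**Theorem 2.** *Given rational weights, a rational constant $T$, a finitely supported $C$ with rational values and probabilities, and a rational number $v$, it is NP-hard to decide whether $P^{*,\rm wop}\le v$.*

*Proof.* See Appendix C. ∎

**Remark 1.** This hardness concerns exact solutions only. Suppose that $\min\{D:(Y,D)\in\mathcal K,\ Y\le y\}$ can be computed, and apply knapsack rounding [12]. Round each $\sqrt{w_mY_m}$ up to a multiple of $\epsilon\sqrt{S/2}\sum_n\sqrt{w_n}/M$, where $0<\epsilon\le1$. Since $S/2\le Y_m\le S$, this increases $\sigma$ by at most $\epsilon\sigma$ and leaves $O(M/\epsilon)$ possible partial sums. A dynamic program that stores the least $\sum_m w_mD_m$ for each partial sum gives a $(1+\epsilon)^2$-approximation.

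## IV. The Preemptive System

### A. Source-by-Source Optimization

Each round of the algorithm in [1, Sec. IV-B] first sets $f_m\propto\sqrt{w_m/(p_mZ_m)}$. It then visits the sources in order and replaces $g^m$ by a minimizer of the $m$-th summand of (2). Equivalently, $g^m$ minimizes

$$J_B(g)=\frac{B+Z(g)+A(g)}{p(g)}\qquad\text{with}\quad B=\sum_{n\ne m}\frac{f_nZ_n}{f_m}.\tag{6}$$

We allow any positive number of these sweeps in each round.

**Theorem 3.** *Let $M=2$ with equal weights. Let $C$ be Gamma distributed with shape $9/10$ and scale $1$, and let $T$ be exponential with mean $\tau\le1$. There is a constant $c>0$, independent of $\tau$ and of the initial point, such that this algorithm has PAoI at least $c$ after every sufficiently late round. In contrast, $P^{*,\rm wp}\le16\,\tau^{1/10}$.*

*Proof.* See Appendix D. ∎

Each source reacts to the time consumed by the other by protecting its own updates for longer, and these reactions escalate. Even a start at the global optimum does not prevent this. The divergence is slow in $\tau$, so it does not conflict with the experiments in [1].

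Step (6) ignores the effect of $g^m$ on the other sources. Correcting only this omission is not enough.

**Proposition 1.** *For every $K$, there is a two-source instance with constant $T$ and two-valued $C$ that has a point of PAoI above $K P^{*,\rm wp}$ at which (2) cannot be decreased by changing only one of $f$, $g^1$ and $g^2$.*

*Proof.* Take equal weights and $T\equiv\tau$. Let $C=\tau/2$ with probability $1/5$, and $C=1$ otherwise. Every sampler is dominated by $g=0$, which has $p=1/5$, or by $g=1-\tau$, which has $p=1$.

Set $g^1=g^2=1-\tau$, for which $f=(\frac12,\frac12)$ is optimal. As $\tau\to0$, the PAoI tends to $12/5$. Changing one sampler to $0$ gives the larger limit $14/5$. Changing both gives PAoI $23\tau/2$. ∎

### B. Optimization with Fixed Delivery Frequencies

With $f$ fixed, the samplers in (2) are coupled, as noted in [1]. With $q$ fixed, they separate by (4). Definition 1 thus gives the following procedure.

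**Algorithm A.** Start from any samplers and repeat these steps.

1. Set $\rho_m\propto\sqrt{w_mZ_m/p_m}$, with $\sum_m\rho_m=1$.
2. For every $m$, replace $g^m$ by a minimizer of $\big(Z(g)+\rho_mA(g)\big)/p(g)$.
3. Set $f_m\propto\sqrt{w_m/(p_mZ_m)}$.

Step 2 is a fractional program of the same kind as (6), so the Dinkelbach method [9] used in [1] still applies.

**Theorem 4.** *For any instance and any initial point, the limiting PAoI of Algorithm A with exact minimization is at most $\frac98P^{*,\rm wp}$.*

*Proof.* By Lemma 2, it suffices to compare a partial optimum $x$ with an arbitrary $x'$. Put

$$r_m=\sqrt{Y_m'/Y_m},\qquad y_m=\min\{r_m,\sqrt{1+2\rho_m}\}.$$

Then $Y_m+\rho_mD_m\le y_m^2Y_m+\rho_mD_m'$. This follows from (5) when $y_m=r_m$, and from $D_m\le2Y_m$ otherwise. Multiplying by $\sigma^2\rho_m/Y_m$ and summing gives

$$V(x)\le\sigma^2\sum_m\rho_my_m^2+\sum_mw_mD_m'.$$

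By (5) and Lemma 1, $Y_m\le(1+2\rho_m)Y_m'$, so $y_m\ge(1+2\rho_m)^{-1/2}$. For $i\ne j$ we get

$$y_i/y_j\le\sqrt{(1+2\rho_i)(1+2\rho_j)}\le1+\rho_i+\rho_j\le2.$$

Let $\ell=\min_my_m$ and $\bar y=\sum_m\rho_my_m$. Averaging $(y_m-\ell)(2\ell-y_m)\ge0$ yields the Kantorovich bound

$$\sum_m\rho_my_m^2\le3\ell\bar y-2\ell^2\le\tfrac98\bar y^2.$$

Finally, $\sigma\bar y\le\sigma\sum_m\rho_mr_m=\sum_m\sqrt{w_mY_m'}$. Hence $V(x)\le\frac98V(x')$. ∎

## V. Conclusions

Without preemption, alternating optimization with exact steps converges to within $84/83$ of the best frequencies and thresholds. This constant is sharp, and exact optimization is NP-hard. With preemption, source-by-source optimization can be arbitrarily poor, while holding delivery frequencies fixed guarantees $9/8$. The sharp ratio of that modified algorithm remains open.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* The bounds $Y\ge\mathbb E[T]$ and $D\ge0$ are immediate.

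Without preemption, let $G(\theta)=\mathbb E[\min\{T,(C-\theta)^+\}]$. Then $G+W=\mathbb E[(C-\theta)^+]$, which gives $Z=S-G$. Adding $G\le\mathbb E[T]$ and $G+W\le\mathbb E[C]$ gives $S+W\le2Z$. The threshold $\theta=\infty$ yields $(S,S)$.

With preemption, $C\le\min\{C,g(T)\}+\widehat T$ on $\Omega$. Hence $A\le Z+\mathbb E[T]\le2Z$. All these inequalities pass to the closure. ∎

*Lemma 2.* The iterates satisfy, for every $x'\in\mathcal K^M$,

$$V(x^{k+1})\le P(q(x^k),x^{k+1})\le P(q(x^k),x').$$

Taking $x'=x^k$ shows that $V(x^k)$ is nonincreasing and that the middle term has the same limit. The iterates are therefore bounded, and their $Y$-coordinates are at least $\mathbb E[T]$. Let $x$ be a limit point. By continuity, $\lim_kV(x^k)=V(x)\le P(q(x),x')$ for all $x'$. By (4), this is (5). ∎

### B. Proof of the Upper Bound in Theorem 1

Rescale time so that $S=1$, and write $W=D-1$. By Lemma 1, $Y\le1\le D\le2Y$ on $\mathcal K$.

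Fix a partial optimum $x$ and any $x'\in\mathcal K^M$. The quantities $\sigma$ and $\rho_m$ refer to $x$. We must show that

$$\Xi:=\frac{V(x)-V(x')-V(x)/84}{\sigma^2}\le0.$$

**Step 1: The gap is a variance minus a slack.** Put

$$r_m=\sqrt{Y_m'/Y_m}\le\sqrt2,\qquad e_m=Y_m'-Y_m+\rho_m(D_m'-D_m).$$

By (5), $e_m\ge0$. By (4), $P(q(x),x')-V(x)=\sigma^2\sum_m\rho_me_m/Y_m$. Also,

$$P(q(x),x')-V(x')=\sigma^2\Big[\sum_m\rho_mr_m^2-\Big(\sum_m\rho_mr_m\Big)^2\Big].$$

Subtracting gives

$$\frac{V(x)-V(x')}{\sigma^2}=\operatorname{Var}_\rho(r)-\sum_m\frac{\rho_me_m}{Y_m}.\tag{7}$$

Moreover, the definition of the shares gives

$$\frac{V(x)}{\sigma^2}=1+\sum_m\frac{\rho_m^2D_m}{Y_m}.\tag{8}$$

**Step 2: Bounds for each source.** Define

$$R(t)=\sqrt{\frac{1+2t}{1+t}},\qquad L(t)=\frac1{R(t)}.$$

Call source $m$ *rising* if $r_m>1$, and *falling* otherwise.

For a falling source, put $y_m=r_m$. Condition (5) gives

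$$(1+\rho_m)Y_m\le Y_m+\rho_mD_m\le Y'_m+\rho_mD'_m\le(1+2\rho_m)Y_m'.$$

Hence $y_m=L(t_m)$ for some $t_m\in[0,\rho_m]$. Since $D_m\ge Y_m$, we also have $\rho_mD_m/Y_m\ge t_m$.

For a rising source, define $y_m\ge1$ by

$$y_m^2=1+\rho_m(W_m-W_m')^+/Y_m.$$

Then $0\le r_m^2-y_m^2\le e_m/Y_m$. Applying (5) to $(1,1)$ gives $1\ge Y_m+\rho_mW_m$, and so

$$2\ge\frac{D_m}{Y_m}\ge1+(1+\rho_m)\frac{W_m}{Y_m}.\tag{9}$$

Thus $y_m^2-1\le\rho_mW_m/Y_m\le\rho_m/(1+\rho_m)$. Hence $y_m=R(t_m)$ for some $t_m\in[0,\rho_m]$. By (9) again,

$$\rho_mD_m/Y_m\ge\rho_m+(1+\rho_m)(y_m^2-1)\ge2t_m.$$

For $\lambda\ge1/\sqrt2$, every source satisfies

$$(r_m-\lambda)^2-(y_m-\lambda)^2=(r_m^2-y_m^2)\Big(1-\frac{2\lambda}{r_m+y_m}\Big)\le\frac{e_m}{2Y_m}.$$

Since $\operatorname{Var}_\rho(r)\le\sum_m\rho_m(r_m-\lambda)^2$ and $Y_m\le1$, equation (7) yields

$$\frac{V(x)-V(x')}{\sigma^2}\le\sum_m\rho_m(y_m-\lambda)^2-\frac12\sum_m\rho_me_m.\tag{10}$$

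Define

$$h_+(t)=(R(t)-\lambda)^2-\frac t{42},\qquad h_-(t)=(L(t)-\lambda)^2-\frac t{84}.$$

Combining (8), (10) and the lower bounds on $\rho_mD_m/Y_m$ gives

$$\Xi\le\sum_{\rm rising}\rho_mh_+(t_m)+\sum_{\rm falling}\rho_mh_-(t_m)-\frac1{84}-\frac12\sum_m\rho_me_m.\tag{11}$$

We will use the endpoint bound

$$h_\pm(t)\le\max\{(1-\lambda)^2,\;h_\pm(c)\}\qquad\text{for }0\le t\le c\le0.7.\tag{12}$$

To prove it, regard $t\in[0,0.7]$ as a function of $y$. For $y=R(t)$, we have $d^2t/dy^2=(1+t)^2(10+16t)<84$. For $y=L(t)$, we have $d^2t/dy^2=(1+2t)^2(14+16t)<168$. So both $h_+$ and $h_-$ are convex in $y$, and (12) follows.

We will also use the following identity, valid for $a+b=1$:

$$d(a):=R(a)-L(b)=\Big(\sqrt{\frac{3+4ab}{2+ab}}-1\Big)L(b).\tag{13}$$

The factor in parentheses increases with $ab$ and is at most $1/3$.

**Step 3: One share is at least $0.7$.** Write this share as $1-c$, with $c\le0.3$. All $y_m$ then lie in $[L(c),R(1-c)]$, or all lie in $[L(1-c),R(c)]$. By (13), both intervals have length at most $d(1-c)$.

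The variance is convex in each $y_m$, so it is largest when every $y_m$ is at an endpoint. One endpoint then carries mass at least $1-c$. Therefore

$$\operatorname{Var}_\rho(y)\le\frac{c-c^3}{1+2c}\Big(\sqrt{\frac{3+4c(1-c)}{2+c(1-c)}}-1\Big)^2<0.0173,$$

because both factors increase on $[0,0.3]$.

By (8), $V(x)/(84\sigma^2)\ge1.49/84>0.0177$. Taking $\lambda=\sum_m\rho_my_m\ge L(1)$ in (10) proves $\Xi<0$.

From now on all shares are below $0.7$. Let $a$ be the total share of the rising sources, and let $b=1-a$.

**Step 4: $a\notin[2/5,5/9]$.** Apply (12) with the choices below. The last column bounds the two $h$-sums in (11) together.

| Range of $a$ | $\lambda$ | Rising: $t_m\le$ | Falling: $t_m\le$ | $h_+\le$ | $h_-\le$ | Total $\le$ |
|---|---|---|---|---|---|---|
| $[0,2/5]$ | 0.96 | 2/5 | 7/10 | 0.0208 | 0.0057 | 0.01174 |
| $[5/9,3/5]$ | 1.04 | 3/5 | 4/9 | 0.0034 | 0.0222 | 0.01176 |
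| $[3/5,1]$ | 1.05 | 7/10 | 2/5 | 0.0025 | 0.0236 | 0.01094 |

Since $1/84>0.0119$, we have $\Xi<0$ in each range.

**Step 5: $a\in[2/5,5/9]$.** Choose $\lambda=aR(a)+bL(b)$, which increases with $a$, and write $d=d(a)$. Then $R(a)-\lambda=bd$ and $\lambda-L(b)=ad$.

Evaluating $\lambda$ at the two ends of the range gives $(1-\lambda)^2<0.0013$. Since $ab\ge0.24$ and $b\le0.6$, equation (13) gives $d>0.281$. Consequently

$$h_+(a)=b^2d^2-\frac a{42}>0.0023,\qquad h_-(b)=a^2d^2-\frac b{84}>0.0054.$$

Define $\delta_m=h_+(a)-h_+(t_m)$ for rising sources, and $\delta_m=h_-(b)-h_-(t_m)$ for falling sources. By (12), all $\delta_m\ge0$. Inequality (11) becomes

$$\Xi\le\Psi-\sum_m\rho_m\delta_m-\frac12\sum_m\rho_me_m,\qquad\Psi=abd^2-\frac{1+2a^2+b^2}{84}.\tag{14}$$

By (13), $d^2\le(1+b)/(9(1+2b))$. Substituting and factoring gives

$$\Psi\le\frac{(2b-1)(9-4b-23b^2)}{252(1+2b)}.\tag{15}$$

This is nonpositive if $b\le1/2$ or $b\ge0.55$.

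**Step 6: $1/2<b<0.55$.** In this last range we use the fact that all sources choose from the same set $\mathcal K$. Here (15) gives $\Psi<(2b-1)/400$, and $0.987<\lambda<1.011$. Factoring differences of squares gives

$$h_+(a)-h_+(\tfrac13)=\big(R(a)-R(\tfrac13)\big)\big(bd+R(\tfrac13)-\lambda\big)-\frac{a-1/3}{42}>0.0266\cdot0.247-\frac1{252}>\frac1{400},$$

$$h_-(b)-h_-(\tfrac13)=\big(L(\tfrac13)-L(b)\big)\big(ad+\lambda-L(\tfrac13)\big)-\frac{b-1/3}{84}>0.028\cdot0.218-\frac{13}{5040}>\frac1{400}.$$

Both $h_+(a)$ and $h_-(b)$ also exceed $(1-\lambda)^2+0.007$. By (12), every source with $t_m\le1/3$ therefore has $\delta_m\ge1/400$.

If all rising sources, or all falling sources, have $t_m\le1/3$, then $\sum_m\rho_m\delta_m\ge0.45/400>\Psi$, and (14) gives $\Xi<0$.

Otherwise there are a rising source $i$ and a falling source $j$ with $t_i,t_j>1/3$. In particular, $\rho_i,\rho_j>1/3$. Every other falling source has share below $1/3$, so

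$$\sum_m\rho_m\delta_m\ge(b-\rho_j)/400.\tag{16}$$

For source $i$, inequality (9) and $Y_i\le1$ give

$$\frac14<y_i^2-1\le\frac{\rho_i}{1+\rho_i}-\rho_iW_i'.$$

Since $\rho_i\le1/2$, it follows that $W_i'<\frac1{1+\rho_i}-\frac1{4\rho_i}\le\frac16$.

For source $j$, we have $Y_j'<\frac45Y_j$. Lemma 1 and (5) then give

$$\frac{1+W_j'}8\le\frac{Y_j'}4<Y_j-Y_j'\le0.55\,W_j'.$$

Hence $W_j'>5/17$, and so $D_j'-D_i'>1/8$.

Now apply (5) to source $i$ with the pair $x_j'$, and to source $j$ with the pair $x_i'$. Adding the two inequalities gives

$$e_i+e_j\ge(\rho_j-\rho_i)(D_j'-D_i').$$

Thus $\frac12\sum_m\rho_me_m\ge(\rho_j-\rho_i)^+/48$. Together with (16), this shows that the terms subtracted in (14) total at least

$$\frac{b-\rho_i}{400}\ge\frac{b-a}{400}=\frac{2b-1}{400}>\Psi.$$

So $\Xi\le0$ in every case, that is, $83V(x)\le84V(x')$. ∎

### C. Proof of Theorem 2

We reduce from PARTITION, which is NP-complete [11]. Given positive integers $n_1\ge\dots\ge n_M$ with sum $N$, it asks whether some subset sums to $N/2$.

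**Step 1: Construction.** Let $w_m\propto m^2$, $\epsilon=1/(8M^2N)$ and $\Delta_k=\epsilon n_k/k$. For $0\le k\le M$, define

$$z_k=1+\sum_{l\le k}\Delta_l,\qquad\lambda=\sum_{m=1}^Mmz_{m-1}+\frac{\epsilon N}2,$$

$$W_k=2\lambda\sum_{l>k}\frac{\Delta_l}l,\qquad G_k=z_M^2-z_k^2+\Delta_M.$$

We have $z_M\le1+1/(8M^2)$ and $\lambda\le9M^2/8$. Hence $W_0+G_0\le\frac9{32}+\frac{25}{64}<1$.

The $\Delta_k$ are decreasing, and $\lambda\ge k(M-k+1)$. For $k\ge1$, this gives

$$G_k\le2z_M(M-k)\Delta_k+\Delta_k\le2(M-k+1)\Delta_k\le W_{k-1}-W_k.$$

Let $T\equiv\tau:=G_0$. Let $C$ take the values $c_0<\dots<c_M$, where

$$\Pr(C\ge c_k)=\frac{G_k}\tau,\qquad c_0=1-W_0,\qquad c_k-c_{k-1}=\frac{\tau(W_{k-1}-W_k)}{G_k}.$$

With $c_{-1}=0$, the bounds above show that all gaps $c_k-c_{k-1}$ are at least $\tau$. All data are rational and of polynomial size.

Put $\theta_k=c_k-\tau$. With $G$ as in Appendix A, we get $G(\theta_k)=G_k$ and $W(\theta_k)=\mathbb E[(C-c_k)^+]=W_k$. Also $\mathbb E[C]=c_0+W_0=1$. Hence $Z(\theta_k)=1+G_0-G_k=z_k^2$.

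**Step 2: Only the thresholds $\theta_k$ matter.** On $[c_{k-1},\theta_k]$ we have $Z=z_k^2$ and $W\ge W_k$. On $[\theta_k,c_k]$ the pair $(Z,W)$ is affine in $\theta$. Beyond $\theta_M$ we have $Z\ge z_M^2$ and $W=0$. So every achievable pair is coordinatewise at least a convex combination of the pairs $(z_k^2,W_k)$.

By (3), $V$ is a minimum of linear functions with positive coefficients, so it is nondecreasing and concave. Some optimum therefore gives each source $m$ a threshold $\theta_{k_m}$.

**Step 3: Encoding the partition.** Let $s=\sum_mmz_{k_m}$ and $\phi_m(k)=2\lambda mz_k+m^2W_k$. Then

$$(V-S)\sum_mm^2=(s-\lambda)^2-\lambda^2+\sum_m\phi_m(k_m).\tag{17}$$

Since $\phi_m(k)-\phi_m(k-1)=2\lambda m\Delta_k(1-m/k)$, the minimizers of $\phi_m$ are exactly $m-1$ and $m$.

Thus (17) is at most the rational number $\sum_m\phi_m(m)-\lambda^2$ if and only if $s=\lambda$ and $k_m\in\{m-1,m\}$ for every $m$. For such choices,

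$$s-\lambda=\epsilon\Big(\sum_{m:\,k_m=m}n_m-\frac N2\Big).$$

The bound is therefore attainable exactly when a partition exists. ∎

### D. Proof of Theorem 3

Let $k=9/10$ and $\gamma=\Gamma(1+k)\in(0.96,1)$. The distribution function of $C$ satisfies

$$e^{-s}s^k/\gamma\le F_C(s)\le s^k/\gamma.$$

Hence every sampler has

$$p(g)\ge\mathbb E[F_C(\widehat T)]\ge\frac{\tau^k}{(1+\tau)^{1+k}}.\tag{18}$$

With $g^1=g^2=0$ and equal frequencies, the PAoI is $2Y+D\le4Y=4\tau/p\le16\tau^{1/10}$. This proves the bound on the optimum.

For the lower bound, define

$$\xi(g)=(\gamma p(g))^{1/k},\qquad\mu(g)=\min\{\xi(g),Z(g)\}\in(0,1].$$

**Step 1: Delivery requires time.** Fix $\delta>0$ and let $\beta=\Pr(C>\delta)$. Then $Z\ge\tau+\beta\,\mathbb E[\min\{g(T),\delta\}]$. Markov's and Jensen's inequalities give

$$p\le\Pr(g(T)>\delta)+\mathbb E\big[F_C(\min\{g(T),\delta\}+\widehat T)\big]\le\frac Z{\beta\delta}+\frac{(Z/\beta)^k}\gamma.$$

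So along any sequence of pairs $(\tau,g)$, if $Z\to0$ then $\xi\to0$. Also, if $\xi\to0$ then $\liminf Z/\xi\ge\beta$. Since $\delta$ is arbitrary, $Z\ge(1-o(1))\xi$ whenever $\xi\to0$.

**Step 2: A minimizer overshoots $B$.** We claim that some $c_1>0$, independent of $\tau\le1$ and $B>0$, satisfies

$$\mu(g)\ge\min\{c_1,\tfrac32B\}\qquad\text{for every minimizer }g\text{ of }J_B.\tag{19}$$

Otherwise there is a sequence of triples $(\tau,B,g)$, with $g$ minimizing $J_B$, such that $\mu\to0$ and $\mu<\frac32B$. By Step 1, $\xi\to0$ and eventually $B>\xi/2$. By (18), eventually $\tau\le1.1\,\xi$.

Compare $g$ with the constant sampler $g'\equiv10\xi$. We have $Z(g')\le11.1\,\xi$ and

$$p(g')\ge(1-o(1))(10\xi)^k/\gamma>p(g).$$

Moreover, $A(g')\le\tau p(g')+\mathbb E[(10\xi+\widehat T)^{1+k}]/\gamma$, so $A(g')/p(g')=O(\xi)$. It follows that

$$J_{\xi/2}(g')\le\Big(\frac{11.6}{10^{0.9}}+o(1)\Big)\gamma\,\xi^{0.1},\qquad J_{\xi/2}(g)\ge\Big(\frac32-o(1)\Big)\gamma\,\xi^{0.1}.$$

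Since $11.6/10^{0.9}<1.47$, eventually $J_{\xi/2}(g')<J_{\xi/2}(g)$. The difference $J_B(g)-J_B(g')$ increases with $B$, because $p(g')>p(g)$. So $g$ does not minimize $J_B$, a contradiction. This proves (19).

**Step 3: Escalation.** Let $\mu_0=\mu(g^2)$ at the start of a round. Since $p_2\ge\mu_0^k$ and $p_1Z_1\le2$, the frequency update gives

$$\varphi:=\frac{f_1}{f_2}=\sqrt{\frac{p_2Z_2}{p_1Z_1}}\ge\frac{\mu_0^{0.95}}2.$$

In a sweep, source 1 faces $B=Z_2/\varphi$. By (19), its new sampler has $Z_1\ge\min\{c_1,\frac32Z_2/\varphi\}$. Source 2 then faces $B=\varphi Z_1$, so (19) gives

$$\mu(g^2_{\rm new})\ge\min\{c_1,\;c_1\varphi,\;2\mu(g^2_{\rm old})\}.$$

Put $c_2=(c_1/4)^{20}$. By induction over the sweeps, the value at the end of the round satisfies

$$\mu(g^2)\ge\min\{\tfrac12c_1\mu_0^{0.95},\;2\mu_0\}\ge2\min\{\mu_0,c_2\}.$$

Thus $\mu(g^2)$ at least doubles in each round until it reaches $c_2$, and it never falls below $c_2$ afterwards. From then on, (2) is at least $w_2Z_2/p_2\ge c_2/2$. Taking $c=c_2/2$ completes the proof. ∎

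## References

[1] J. Zhu and J. Gong, "Multi-source peak age of information optimization in mobile edge computing systems," arXiv:2508.14328, 2025.

[2] J. Zhu and J. Gong, "Optimizing peak age of information in MEC systems: Computing preemption and non-preemption," arXiv:2404.02700, 2024.

[3] R. Talak, S. Karaman, and E. Modiano, "Optimizing information freshness in wireless networks under general interference constraints," arXiv:1803.06467, 2018.

[4] A. M. Bedewy, Y. Sun, S. Kompella, and N. B. Shroff, "Age-optimal sampling and transmission scheduling in multi-source systems," arXiv:1812.09463, 2018.

[5] A. Li, Y. İnce, and E. Uysal, "Taming the heavy tail: Age-optimal preemption," arXiv:2601.16624, 2026.

[6] M. Moltafet, N. Akar, S. Ulukus, M. Codreanu, and R. D. Yates, "Elapsed-service-time-aware preemption for age of information minimization," arXiv:2611.07151, 2026.

[7] A. R. Rajagopalan, J. Ni, and V. Tripathi, "Optimizing information freshness for wireless local area networks with multiple APs," arXiv:2604.23796, 2026.

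[8] J. Gorski, F. Pfeuffer, and K. Klamroth, "Biconvex sets and optimization with biconvex functions: A survey and extensions," *Math. Methods Oper. Res.*, vol. 66, 2007.

[9] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, 1967.

[10] T. Badics and E. Boros, "Minimization of half-products," *Math. Oper. Res.*, vol. 23, 1998.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[12] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, vol. 22, 1975.
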